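\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1:}~}

\begin{document}

\begin{center}
{\LARGE\bf Nonnegative mean squared prediction error estimation
in small area models with many covariates\par}
\vspace{.3in}
{\sc Summary}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Lahiri and Maiti (2006) gave a nonnegative estimator of the mean squared
prediction error (MSPE) whose bias is $o(m^{-1})$ in general two-level models
with $m$ areas and a fixed number $p$ of covariates. Their estimator can lose
this accuracy once $p$ is of order $m^{1/2}$. We construct a nonnegative
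estimator for growing $p$, and show that its bias is governed by the largest
leverage $\ell\ge p/m$ and by the smoothness of the function $h$ of the area
mean that is predicted. For H\"older smoothness $s$ the bias is of order
$\{\ell/\log(2/\ell)\}^{s/2}$, and for analytic $h$ it is exponentially small in
$1/\ell$, apart from a term due to the estimation of the random effects
distribution. Matching lower bounds hold for every design and every nonnegative
estimator. When $\ell$ is of order $p/m$, bias $o(m^{-1})$ can therefore be
guaranteed for $s>2$ exactly when $p=o(m^{1-2/s}\log m)$, and for analytic $h$ the
limit on $p$ is of order $m/\log m$. For the area means themselves, with random
effects determined by their variance, $p$ may be as large as $m-m^{\epsilon}$.
Normality is not needed at either level.

\vspace*{2ex}
\noindent{\it Some key words:} Bias correction; Deconvolution; Empirical best
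predictor; Leverage; Lower bound; Small area.

\section{\sc Introduction}

A small area predictor is normally published together with an estimate of its
mean squared prediction error (MSPE). Two things are asked of this estimate.
It should never be negative, and it should be second order unbiased, that is,
have bias $o(m^{-1})$ when there are $m$ areas. Rao and Rao (2026) give a recent
review of the field.

Second order unbiased estimators were obtained by Prasad and Rao (1990) from a
Taylor expansion and by Jiang, Lahiri and Wan (2002) from the jackknife. Lahiri
and Maiti (2006) met both requirements in general two-level models by tilting
the parameter estimate, and Lahiri, Maiti, Katzoff and Parsons (2007) developed a
resampling version. Hall and Maiti (2006a,b) used the double bootstrap, which
gives nonnegative estimators with bias of order $m^{-2}$ in smooth models.
Further iteration of the bootstrap is the classical route to higher orders
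(Hall and Martin, 1988). Later proposals include the adjusted likelihood method
of Hirose and Lahiri (2018) and the Monte Carlo methods of Jiang, Lahiri and
Nguyen (2018) and Jiang and Torabi (2020).

The theory in these papers holds the number $p$ of covariates fixed. With
covariates from registers or remote sensing, or with indicators for regions,
$p$ can easily exceed $m^{1/2}$, and Section 3.1 shows that the tilted estimator
may then fail. In this article we extend the main theorem of Lahiri and Maiti
(2006, Theorem 3) to growing $p$, replace its $o(m^{-1})$ by an explicit rate,
and prove that the dependence of this rate on the design cannot be improved by
any nonnegative estimator. We know of no earlier determination of the number of
covariates that is compatible with the two requirements. The hypotheses are not
nested in those of Lahiri and Maiti, and Section 4 lists the differences.

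Section 2 sets out the model and recalls the existing estimators. The new
estimator is constructed in Section 3, and the upper and lower bounds are stated
in Section 4. Section 5 verifies the conditions in normal and nonnormal
examples, and Section 6 closes with some remarks. All proofs are collected in
the Appendix.

\section{\sc Existing Methods of MSPE Estimation}

We work with the two-level model
\begin{align}
y_i&=\theta_i+e_i, & e_i&\sim F(\cdot\,;D_i),\label{m1}\\
\theta_i&=\mu_i+u_i,\quad \mu_i=x_i^T\beta, & u_i&\sim G(\cdot\,;\gamma),\label{m2}
\end{align}
for $i=1,\dots,m$. The $e_i$ and $u_i$ are independent with mean zero, and the
distributions $F(\cdot\,;D_i)$ are known. Put $w_i=u_i+e_i$. The family $G$ is
indexed by a fixed compact rectangle $\Gamma_1\subset\R^q$. Fix a compact
rectangle $\Gamma$ in its interior and intervals $I=[-B,B]$, $I_1=[-B_1,B_1]$
with $0<B<B_1$. The parameter $\delta=(\beta,\gamma)$ ranges over
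\[
\Delta=\{(\beta,\gamma):\ \mu_1,\dots,\mu_m\in I,\ \gamma\in\Gamma\}.
\]

The $m\times p$ matrix $X$ with rows $x_i^T$ has rank $p$, where $1\le p<m$, and
may change with $m$. Write
\[
(\ell_{ij})=X(X^TX)^{-1}X^T,\qquad P=\mathrm{Id}-(\ell_{ij}),\qquad
\ell=\max_i\ell_{ii},\qquad n=m-p.
\]
Since $(\ell_{ij})$ is an orthogonal projection of rank $p$,
\begin{equation}\label{lev}
\sum_j\ell_{ij}^2=\ell_{ii},\qquad |\ell_{ij}|\le\ell,\qquad p/m\le\ell\le1.
\end{equation}
The least squares estimator of $\mu_i$ is $\hat\mu_i=\mu_i+Z_i$, where
$Z_i=\sum_j\ell_{ij}w_j$.

The target of prediction is $h(\theta_i)$. Fix a version $G_i(\cdot\mid w;\gamma)$
of the conditional law of $u_i$ given $w_i=w$. Let $H_i(w,\mu,\gamma)$ and
$V_i(w,\mu,\gamma)$ be the mean and the variance of $h(\mu+u_i)$ under this law.
An estimator $\hat\delta=(\hat\beta,\hat\gamma)$ with $\hat\gamma\in\Gamma_1$ gives
the empirical best predictor (EBP)
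$T_i=H_i(y_i-x_i^T\hat\beta,\,x_i^T\hat\beta,\,\hat\gamma)$, whose MSPE is
\begin{align}
M_i(\delta)&=E_\delta\{T_i-h(\theta_i)\}^2\nonumber\\
&=E_\delta V_i(w_i,\mu_i,\gamma)+E_\delta\{T_i-H_i(w_i,\mu_i,\gamma)\}^2
\equiv M_{1i}(\delta)+M_{2i}(\delta).\label{dec}
\end{align}

The Prasad--Rao and jackknife estimators subtract an estimate of the bias of
$M_{1i}(\hat\delta)$, and in general a difference of this kind can be negative.
Lahiri and Maiti (2006) use instead
\begin{equation}\label{LM}
\hat M_i^{LM}=M_{1i}(\tilde\delta_i)+M_{2i}(\hat\delta).
\end{equation}
Here $\tilde\delta_i$ is obtained by subtracting
\[
\big[\nabla M_{1i}(\hat\delta)^T\,\widehat{\rm bias}(\hat\delta)
+\tfrac12\mathrm{tr}\{\nabla^2M_{1i}(\hat\delta)\,\widehat{\rm var}(\hat\delta)\}\big]
\big/\,\partial_1M_{1i}(\hat\delta)
\]
from the first coordinate of $\hat\delta$. The tilt is omitted if the denominator
is too small or if the result leaves the parameter space. For fixed $p$, smooth
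$M_{1i}$ and $mM_{2i}$, and a nonvanishing denominator, they show that the bias
of \eqref{LM} is $o(m^{-1})$ uniformly in $i$.

We assume throughout that $\hat\delta$ is {\it equivariant}:
$\hat\beta(y+X\beta')=\hat\beta(y)+\beta'$ and $\hat\gamma(y+X\beta')=\hat\gamma(y)$
for all $\beta'\in\R^p$. The usual least squares, moment, maximum likelihood and
restricted maximum likelihood estimators have this property. The joint law of
$u_i$, $w_i$, $\hat\gamma$ and $\tilde Z_i=x_i^T\hat\beta-\mu_i$ is then free of
$\beta$. Hence $M_i(\delta)=M_i(\mu_i,\gamma)$, where
\begin{equation}\label{rep}
M_i(\mu,\gamma)=E_\gamma\Big\{\int h(\mu+\tilde Z_i+u)\,
G_i(du\mid w_i-\tilde Z_i;\hat\gamma)-h(\mu+u_i)\Big\}^2 .
\end{equation}
As in \eqref{LM}, this function is determined by the model and the predictor and
is treated as known.

\section{\sc The Proposed Estimator of the MSPE}

\subsection{\it Motivation}

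We first show what goes wrong with \eqref{LM}. Let the $u_i$ and $e_i$ be known to
be standard normal, let the first covariate be an intercept, take
$h(x)=\exp(x)$, and estimate $\beta$ by least squares. Both $M_{1i}$ and $M_{2i}$
are multiples of $\exp(2\mu_i)$, and $Z_i\sim N(0,2\ell_{ii})$. With the exact bias
and variance of $\hat\beta$, the tilt replaces $\hat\mu_i$ by
$\hat\mu_i-2\ell_{ii}$. This makes the first term of \eqref{LM} unbiased, and
omitting the tilt on some event can only increase it. Therefore
\[
E\hat M_i^{LM}-M_i\ \ge\ \{\exp(4\ell_{ii})-1\}M_{2i}.
\]
Now $M_{2i}=E[\exp(2\mu_i+w_i+1/2)\{\exp(Z_i/2)-1\}^2]$, and the event
$\{Z_i\ge(2\ell_{ii})^{1/2},\,w_i\ge-3\}$ has probability above $0.1$. Thus
$M_{2i}\ge c\,\ell_{ii}$ for some $c>0$, and
\begin{equation}\label{fail}
\max_i\,(E\hat M_i^{LM}-M_i)\ \ge\ 4c\,\ell^2\ \ge\ 4c\,(p/m)^2 .
\end{equation}
So even in this smooth normal model, \eqref{LM} is second order unbiased only if
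$p=o(m^{1/2})$.

By \eqref{rep}, the many coefficients enter the MSPE through the single number
$\mu_i$, which is observed with the additive error $Z_i$. If $\gamma$ were known,
we could discard the frequencies of $M_i(\cdot,\gamma)$ above a level $\lambda$ and
divide the remaining ones by the characteristic function of $Z_i$. This device
goes back to Kolmogorov (1950); see Stefanski and Carroll (1990) and, for smooth
functions of a normal mean, Zhou and Li (2019). We take $\lambda$ larger than
$\ell^{-1/2}$, in the H\"older case by a logarithmic factor, as Lepski, Nemirovski
and Spokoiny (1999) do for nonsmooth functionals.

When $\gamma$ is unknown, so is the characteristic function, and without normality
an estimator of $\gamma$ is not independent of $Z_i$. We remove both effects by a
finite Neumann series. Such series underlie the iterated bootstrap, and
Koltchinskii and Zhilova (2021) and Koltchinskii (2022) use them in growing
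dimension. In our series the deconvolution is the leading term, and only the
error in estimating $\gamma$ is treated as a perturbation. That error is of order
$n^{-1/2}$, even when $\ell$ is far larger than $1/m$.

\subsection{\it Definition of the proposed estimator}

Suppose that $\gamma$ is determined by the cumulants $\kappa_2,\dots,\kappa_{d+1}$
of $G(\cdot\,;\gamma)$. For a scale family $d=1$. From the residuals
$\hat w=Py=Pw$ form
\[
S=(S_2,\dots,S_{d+1}),\qquad S_k=n^{-1}\sum_{j=1}^m\hat w_j^{\,k}.
\]
Solving the moment equations and truncating smoothly gives a map
$\psi_m:\R^d\to\Gamma_1$ with
\begin{equation}\label{psi}
\psi_m(E_\gamma S)=\gamma\qquad(\gamma\in\Gamma).
\end{equation}
Its construction is in Lemma 1 of the Appendix. The estimator $\psi_m(S)$ need not
be the $\hat\gamma$ used in the EBP.

We distinguish three cases, made precise in Condition S below. As a function of
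$\mu$, the MSPE is (a) H\"older smooth, (b) analytic, or (c) constant. In case (a)
let $\rho:\R\to I_1$ have bounded derivatives of all orders and be the identity on
$I$. In the other cases let $\rho(\mu)=\mu$. Put
\[
f_i(\mu,v)=M_i\{\rho(\mu),\psi_m(v)\},\qquad(\mu,v)\in\R\times\R^d,
\]
so that $f_i(\hat\mu_i,S)$ is a plug-in estimator of $M_i(\delta)$.

Let $r\ge1$ be the smoothness of $M_i$ in $\gamma$. Fix $\eta\in(0,1/8]$ and a small
constant $c_1>0$, as specified in \eqref{c1}. Set $N=\lceil2r/\eta\rceil$,
$b=n^{-1/2+\eta}$ and
\begin{equation}\label{lam}
\lambda=\begin{cases}
\{c_1\ell^{-1}\log(1/\ell)\}^{1/2}&\text{in case (a)},\\
\min\{c_1\ell^{-1},\,(c_1\ell^{-1}\log m)^{1/2}\}&\text{in case (b)},\\
c_1&\text{in case (c)}.
\end{cases}
\end{equation}
Let $\chi$ be an even $C^\infty$ function equal to one on $[-2/3,2/3]$ and to zero
outside $(-1,1)$, and let $K$ have Fourier transform $\chi$. Denote by $K_\lambda$
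convolution in $\mu$ with $\lambda K(\lambda\,\cdot)$, and by $J_b$ convolution in
$v$ with $\prod_{k=1}^d b^{-1}K(v_k/b)$. The smoothed MSPE function is
$\bar f_i=K_\lambda J_bf_i$.

For a smooth function $a$ on $[-2\lambda,2\lambda]$, define
\begin{equation}\label{op}
\Op(a)f(\mu)=\int f(\mu+z)\Big[\frac1{2\pi}\int
\exp(-\im tz)\,a(t)\,\chi\Big(\frac{t}{2\lambda}\Big)dt\Big]dz .
\end{equation}
This operator multiplies $\exp(\im t\mu)$ by $a(t)$ when $|t|\le\lambda$. For a
multi-index $\alpha$ put
\[
a_\alpha(t,v)=E_\gamma\big\{\exp(\im tZ_i)\,(S-E_\gamma S)^\alpha\big\}
\quad\text{at }\gamma=\psi_m(v).
\]
Lemma 2 shows that $a_0$ has no zero in $[-2\lambda,2\lambda]$. Suppressing the
index $i$, define operators on functions of $(\mu,v)$ by
\[
A_\alpha=\Op\{a_\alpha(\cdot,v)\},\qquad W=\Op\{1/a_0(\cdot,v)\},\qquad
U=\sum_{1\le|\alpha|<N}\frac1{\alpha!}A_\alpha\partial_v^\alpha .
\]
They preserve real functions. The {\it corrected MSPE function} is
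\begin{equation}\label{g}
g_i=Q\bar f_i,\qquad Q=\sum_{j=0}^{N-1}(-WU)^jW,
\end{equation}
and the proposed estimator is
\begin{equation}\label{est}
\hat M_i=\max\big\{g_i(\hat\mu_i,S),\ \tfrac12f_i(\hat\mu_i,S)\big\},
\qquad i=1,\dots,m.
\end{equation}
It is nonnegative for every sample. If $G$ is known, then $S$, $J_b$ and $U$ are
dropped and $g_i=WK_\lambda f_i$.

\section{\sc Theoretical Properties of the Proposed Estimator}

For $s\ge1$, $C^s$ denotes the usual H\"older space: derivatives up to order
$\lfloor s\rfloor$ are bounded and continuous and, if $s$ is not an integer, those
of the highest order are H\"older with exponent $s-\lfloor s\rfloor$. The following
conditions are to hold uniformly in $m$ and in the areas, with constants
$c_0,C_0\in(0,\infty)$ and $\epsilon_0\in(0,1/2)$.

\head{Condition S}
\begin{enumerate}
\item Each moment of the $e_j$ is bounded. The characteristic function of
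$G(\cdot\,;\gamma)$ is $C^\infty$ in $(t,\gamma)$ for $t$ in a neighborhood of zero
and $\gamma\in\Gamma_1$.
\item There is a $C^\infty$ map $\psi:\R^d\to\R^q$ with
$\psi\{\kappa_2(\gamma),\dots,\kappa_{d+1}(\gamma)\}=\gamma$ on $\Gamma$.
\item Either $\ell\le1/2-\epsilon_0$, or $d=1$ and $n\ge m^{\epsilon_0}$.
\item $M_i\ge c_0$ on $I_1\times\Gamma_1$, and for some $r\ge1$,
$\|M_i(\mu,\cdot)\|_{C^r(\Gamma_1)}\le C_0$ for all $\mu\in I_1$.
\item One of the following holds for all $\gamma\in\Gamma_1$.\\
(a) $\|M_i(\cdot,\gamma)\|_{C^s(I_1)}\le C_0$, where $s\ge1$.\\
(b) $M_i(\cdot,\gamma)$ extends analytically to $|\mathrm{Im}\,\mu|<c_0$ with modulus
at most $C_0$, and $E_\gamma\exp(c_0|w_j|)\le C_0$.\\
(c) $M_i(\mu,\gamma)$ does not depend on $\mu$.
\end{enumerate}

Condition S.1 requires no densities, and allows lattice distributions and
supports that move with $\gamma$. Condition S.3 ensures that the cumulants can be
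recovered from the residuals. The bound $1/2$ on the leverage is familiar from
variance estimation with many regressors (Cattaneo, Jansson and Newey, 2018).
Conditions S.4 and S.5 correspond to the smoothness assumptions of Lahiri and
Maiti (2006), and Section 5 derives them from assumptions on the model. If $G$ is
known, S.2 is void and $r$ is arbitrary.

Unlike Lahiri and Maiti, we do not need a fixed $p$, a nonvanishing gradient of
$M_{1i}$, the order $M_{2i}=O(m^{-1})$, or expansions for the bias and variance of
$\hat\delta$. On the other hand we do need equivariance, moments of all orders,
and S.2.

In the first two theorems, $\ell_0\in(0,1/2)$, $m_0$, $c$ and $C$ are positive
constants that do not depend on $m$, $p$, $X$, $i$ or $\delta\in\Delta$. The first
result says that the maximum in \eqref{est} is only a safeguard, and that the
correction is of smaller order than the sampling error of $(\hat\mu_i,S)$.

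\head{Theorem 1}
Let Condition S hold. There are $m_0$ and $\ell_0$ such that the following is
true if $m\ge m_0$ and, in cases (a) and (b), $\ell\le\ell_0$.\\
(i) In cases (a) and (c), $\hat M_i=g_i(\hat\mu_i,S)\ge c_0/2$ for every sample. In
case (b) this holds with probability at least $1-2\exp(-c/\ell)$.\\
(ii) Suppose also that $\|M_i\|_{C^2(I_1\times\Gamma_1)}\le C_0$. In case (a),
\[
|\hat M_i-f_i(\hat\mu_i,S)|\le C\ell^{3/4}\ \text{ for every sample},\qquad
E_\delta\{\hat M_i-M_i(\delta)\}^2\le C\ell .
\]
In case (c) the same bounds hold with $1/n$ in place of $\ell$.

\head{Proof} See the Appendix.

\medskip
The next theorem is the main result on the bias.

\head{Theorem 2}
Let Condition S hold, let $m\ge m_0$ and, in cases (a) and (b), let
$\ell\le\ell_0$. Then
\begin{equation}\label{main}
\sup_{\delta\in\Delta}\max_{1\le i\le m}|E_\delta\hat M_i-M_i(\delta)|
\le Cn^{-r(1/2-\eta)}+
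\begin{cases}
C\{\ell/\log(2/\ell)\}^{s/2}&\text{in case (a)},\\
C\exp(-c/\ell)&\text{in case (b)},\\
0&\text{in case (c)}.
\end{cases}
\end{equation}

\head{Proof} See the Appendix.

\medskip
In cases (a) and (b) we have $n\ge m/2$, so the first term is $o(m^{-1})$ if $r>2$
and $\eta$ is small. Since $\ell\ge1/m$, the second term in case (a) is $o(m^{-1})$
if and only if
\begin{equation}\label{thr}
\ell=o(m^{-2/s}\log m).
\end{equation}
In case (b) it is $o(m^{-1})$ when $\ell\le c/(2\log m)$. If $M_i$ is infinitely
smooth in $\gamma$, the first term can be made $O(m^{-R})$ for any prescribed $R$
in all three cases.

The last result shows that the terms in $\ell$ are unavoidable. It places no
condition on the design or on $\hat\delta$, and it applies to estimators that know
$\gamma$.

\head{Theorem 3}
Let the $e_j$ be standard normal, and suppose that for some $\gamma\in\Gamma$ the
$u_j$ equal $\pm1$ with probability $1/2$ each. Let $X$ be any design and $i$ an
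area with $\ell_{ii}=\ell$. Let $M_i$ be the MSPE of any predictor $T_i$ with
$|T_i|\le\sup|h|$, for instance any EBP, and let $\check M\ge0$ be any estimator.\\
(i) If $s>1$ is not an integer and
\begin{equation}\label{wei}
h(x)=\sum_{j\ge0}3^{-js}\cos\{3^j\pi(x-1)/2\},
\end{equation}
then $h\in C^s(\R)$ and
$\ \sup_{\delta\in\Delta}|E_\delta\check M-M_i(\delta)|\ge c\,\{\ell/\log(2/\ell)\}^{s/2}$.\\
(ii) If $h(x)=1/\{1+\exp(-x)\}$ and $B>1$, then
$\ \sup_{\delta\in\Delta}|E_\delta\check M-M_i(\delta)|\ge c\exp(-C/\ell)$.\\
The positive constants $c$ and $C$ depend only on $B$ and $s$.

\head{Proof} See the Appendix.

\medskip
Both models satisfy Condition S for the predictor of Example 2 below. As
$\ell\ge p/m$, a nonnegative second order unbiased estimator can exist in model
(i) only if $p=o(m^{1-2/s}\log m)$, and in model (ii) only if $p=O(m/\log m)$.

The sign constraint matters here. When $G$ is known, every polynomial in $\mu_i$
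has an unbiased estimator that is a polynomial in $\hat\mu_i$. By the Weierstrass
approximation theorem, an unrestricted estimator can then have arbitrarily small
bias on $\Delta$. Nonnegativity prevents this because it forces $E|\check M|$ to
stay bounded, and this is the only way in which the proof uses it.

\section{\sc Examples}

Conditions S.4 and S.5 concern the exact MSPE, including $M_{2i}$. The following
result verifies them uniformly in $p$.

\head{Theorem 4}
(i) Let $\hat\delta$ be any equivariant estimator. If $h\in C^s(\R)$, then S.5(a)
holds. If $h$ is bounded and analytic in a strip around $\R$, then the first
requirement of S.5(b) holds. If $h(x)=x$, then S.5(c) holds.\\
(ii) Assume S.1--S.3 and the following.
\begin{itemize}
\item $u_j=u(\xi_j,\gamma)$, where the $\xi_j$ are independent with a fixed common
law, $u(\xi,\cdot)$ is $C^\infty$, and each moment of each derivative
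$\partial_\gamma^\nu u(\xi_j,\gamma)$, $|\nu|\ge0$, is bounded on $\Gamma_1$.
\item $\hat\gamma=\psi_m(S)$, and $\hat\beta$ is the weighted least squares estimator
with weights $\omega_j(\hat\gamma)$. The $\omega_j$ are uniformly bounded away from
zero and have uniformly bounded derivatives of each order $\ge0$.
\item For some $r\ge1$, the $C^r$ norms of $H_i$ and $V_i$ on
$[-x,x]^2\times\Gamma_1$ are at most $C(1+x)^C$ for all $x>0$ and all $i$.
\end{itemize}
Then $\|M_i\|_{C^r(I_1\times\Gamma_1)}$ is bounded uniformly in $i$, $m$ and $X$.

\head{Proof} See the Appendix.

\medskip
In both examples $e_j\sim N(0,D_j)$, the $D_j$ and $\Gamma_1$ lie in a compact
subset of $(0,\infty)$, and $\hat\delta$ is as in Theorem 4(ii). Conditions S.1 and
S.2 hold with $d=1$, and the $w_j$ have bounded exponential moments. The bound
$M_i\ge M_{1i}\ge c_0$ follows by continuity and compactness, provided that
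$h(\mu+u_i)$ is nondegenerate for each $(\mu,\gamma)\in I_1\times\Gamma_1$. We
assume this.

\head{Example 1}
In the Fay--Herriot model $G=N(0,\gamma)$. The choice $\omega_j=(\gamma+D_j)^{-1}$
gives the estimators of Prasad and Rao (1990), with the variance estimate
confined smoothly to $\Gamma_1$. The functions $H_i$ and $V_i+H_i^2$ are the
convolutions of $h$ and $h^2$ with the $N\{0,\gamma D_i/(\gamma+D_i)\}$ density,
evaluated at $\mu+\gamma w/(\gamma+D_i)$. Theorem 4(ii) therefore applies with every
$r$ if $h(x)=x$ or if $h$ is bounded and measurable. In the second situation the
convolutions are entire and bounded on horizontal strips, so \eqref{dec} gives
S.5(b). This covers discontinuous targets, such as the indicator that $\theta_i$
lies below a poverty line.

\head{Example 2}
Let $u_j=\gamma\xi_j$, where $\xi_j$ has any known bounded nondegenerate law with
mean zero, discrete or continuous. With respect to that law, the conditional
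density of $\xi_i$ given $w_i=w$ is proportional to
$\exp\{-(w-\gamma\xi)^2/(2D_i)\}$. Each of its derivatives in $(w,\gamma)$ is bounded
by the density itself times a polynomial in $|w|$. Hence Theorem 4(ii) applies
with $r=s$ if $h\in C^s(\R)$, and with every $r$ if $h$ is logistic or $h(x)=x$.

The models of Theorem 3 arise for $\xi_j=\pm1$ and $1\in\Gamma$. For \eqref{wei},
nondegeneracy holds with $B_1=1/2$ and $\Gamma_1=[0.9,1.1]$, because then
\[
h(\mu+\gamma)-h(\mu-\gamma)\ge2\{\cos(0.3\pi)-1/2\}>0 .
\]
In this model Theorems 2 and 3 show that
\begin{equation}\label{mm}
\max_i\ \inf_{\check M\ge0}\ \sup_{\delta\in\Delta}|E_\delta\check M-M_i(\delta)|
\ \asymp\ \{\ell/\log(2/\ell)\}^{s/2}
\end{equation}
for all designs with $m^{-1+\epsilon}\le\ell\le\ell_0$, where $\epsilon>0$ is arbitrary
and we take $\eta<\epsilon/2$. If $\gamma$ is known, \eqref{mm} holds for all
$\ell\le\ell_0$. For fixed $p$ and $\ell\asymp1/m$ the optimal order is then
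$(m\log m)^{-s/2}$.

\begin{center}
Table 1: Values of $p$ for which $\hat M_i$ has bias $o(m^{-1})$ in Example 2\\[1ex]
\begin{tabular}{llll}
Target $h$ & Design & Range of $p$ & Converse\\[.6ex]
$C^s$, $s>2$ & $\ell\asymp p/m$ & $p=o(m^{1-2/s}\log m)$ & range is exact\\
bounded analytic & $\ell\asymp p/m$ & $p\le cm/\log m$ & exact up to the value of $c$\\
$h(x)=x$ & arbitrary & $p\le m-m^{\epsilon}$ & none proved
\end{tabular}
\end{center}

\section{\sc Conclusions}

Nonnegative second order unbiased estimation of the MSPE remains possible far
beyond the limit $p=o(m^{1/2})$ found in \eqref{fail}, provided the target is
smooth enough. How far is decided by the largest leverage and the smoothness.
The estimator \eqref{est} reaches the limit in both the H\"older and the analytic
case, and it allows an unknown and nonnormal random effects distribution within a
parametric family.

The lower bounds are worst-case statements over these classes, so a particular
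model may tolerate more covariates. The upper bounds do not cover penalized
estimators of $\beta$, which are not equivariant, or parameter values at which the
MSPE tends to zero. The results are asymptotic. We have not optimized the
constants or studied the estimator numerically.

\vspace{.3in}
\begin{center}{\Large\sc Appendix}\end{center}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The letters $c$ and $C$ denote positive constants that may depend on the
quantities in Condition S, on the tuning constants, and on the orders of the
moments and derivatives involved. They do not depend on $m$, $p$, $X$, $i$ or
$\delta$. For a random variable $\|\cdot\|_a$ is the $L^a$ norm, and for a function
$\|\cdot\|_\infty$ is the supremum over all arguments. We take $m\ge4$, so that S.3
gives $n\ge m^{\epsilon_0}$ in either alternative.

We use the following form of Burkholder's (1973) inequality. Let $Y$ be a function
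of independent variables, and let $Y^{(l)}$ be its value after the $l$th variable
is replaced by an independent copy. Then for $a\ge2$,
\begin{equation}\label{bur}
\|Y-EY\|_a^2\le C\sum_l\|Y-Y^{(l)}\|_a^2 .
\end{equation}
Indeed, the $l$th martingale difference of $Y$ is a conditional expectation of
$Y-Y^{(l)}$, and Minkowski's inequality applies to the square function. By S.1 all
moments of the $w_j$ are bounded on $\Gamma_1$, so \eqref{bur} gives
$\|Z_i\|_a\le C\ell^{1/2}$ and $\|\hat w_j\|_a\le CP_{jj}^{1/2}$.

\head{Lemma 1}
Assume S.1--S.3.\\
(i) For each $a\ge2$, each coordinate of $S-E_\gamma S$ has $L^a$ norm at most
$Cn^{-1/2}$, uniformly on $\Gamma_1$.\\
(ii) There are maps $\psi_m:\R^d\to\Gamma_1$ satisfying \eqref{psi} whose derivatives
of each order are bounded uniformly in $m$.

\head{Proof}
(i) Suppose that $d=1$. Replacing $w_l$ by a copy $w_l'$ changes $nS_2=w^TPw$ by
$2(w_l'-w_l)\hat w_l+(w_l'-w_l)^2P_{ll}$, which has $L^a$ norm at most
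$CP_{ll}^{1/2}$. Since $\sum_lP_{ll}=n$, the claim follows from \eqref{bur}.

Otherwise $n\ge m/2$, and it suffices to prove that
\begin{equation}\label{ind}
\Big\|\sum_jz_j(\hat w_j^{\,k}-E\hat w_j^{\,k})\Big\|_a\le C\Big(\sum_jz_j^2\Big)^{1/2}
\qquad(z\in\R^m,\ a\ge2).
\end{equation}
We use induction on $k$, the case $k=0$ being trivial. Replacing $w_l$ changes the
sum by
\[
\sum_{\nu=1}^k\binom k\nu(w_l'-w_l)^\nu\sum_jz_jP_{jl}^\nu\hat w_j^{\,k-\nu}.
\]
By H\"older's inequality and the induction hypothesis in $L^{2a}$, the $L^a$ norm
of this change is at most
\[
C\sum_{\nu=1}^k\Big|\sum_jP_{jl}^\nu z_jE\hat w_j^{\,k-\nu}\Big|
+C\Big(\sum_jz_j^2P_{jl}^2\Big)^{1/2}.
\]
The matrix with entries $P_{jl}^\nu$ has operator norm at most one. For $\nu=1$ it
is a projection, and for $\nu\ge2$ it is symmetric with absolute row sums at most
one. Squaring and summing over $l$ therefore gives at most $C\sum_jz_j^2$, and
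\eqref{bur} yields \eqref{ind}.

(ii) The $k$th cumulant of $\hat w_j$ is $\sum_lP_{jl}^k\{\kappa_k+\kappa_k(e_l)\}$,
and $\sum_l|P_{jl}|^k\le P_{jj}\le1$ for $k\ge2$. Expressing moments through
cumulants, we get
\[
E_\gamma S_k=\sigma_k\kappa_k+p_k(\kappa_2,\dots,\kappa_{k-1}),\qquad
\sigma_k=n^{-1}\sum_{j,l}P_{jl}^k ,
\]
where $p_k$ is a known polynomial of bounded degree with bounded coefficients.
Here $\sigma_2=1$. If $\ell\le1/2-\epsilon_0$, then
$\sum_{l\ne j}P_{jl}^2=\ell_{jj}(1-\ell_{jj})$ gives
\[
\sum_lP_{jl}^k\ge(1-\ell_{jj})^{k/2}\{(1-\ell_{jj})^{k/2}-\ell_{jj}^{k/2}\}\ge c,
\]
so that $\sigma_k\ge c$. The triangular system thus has a polynomial inverse of
bounded degree with bounded coefficients. Let $\psi_m$ apply four maps in turn:
a fixed smooth compactly supported map that is the identity on a ball containing
all the vectors $E_\gamma S$; this inverse; $\psi$; and a fixed smooth map of $\R^q$
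into $\Gamma_1$ that is the identity on $\Gamma$. \hfill$\Box$

\medskip
Let $\cB_x$ be the space of bounded continuous functions on $\R$ whose
distributional Fourier transform is supported in $[-x,x]$, with the supremum norm.
For $x\le\lambda$, the operator $\Op(a)$ maps $\cB_x$ into itself, and its
restriction depends only on the values of $a$ near $[-x,x]$. Products of symbols
correspond to products of operators. In particular $W=A_0^{-1}$ on $\cB_\lambda$,
and
\begin{equation}\label{prob}
A_\alpha f(\mu)=E_\gamma\{(S-E_\gamma S)^\alpha f(\mu+Z_i)\},\qquad
f\in\cB_\lambda,\quad\gamma=\psi_m(v).
\end{equation}
By the Cauchy--Schwarz inequality and Plancherel's theorem, a function with Fourier
transform $a$ has $L^1$ norm at most $C(\|a\|_{L^2}+\|a'\|_{L^2})$. Applying this to
$a(t)\chi\{t/(2x)\}$ after rescaling gives
\begin{equation}\label{mult}
\|\Op(a)\|_{\cB_x\to\cB_x}\le C\sup_{|t|\le2x}\{|a(t)|+x|a'(t)|\}.
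\end{equation}

We next record the errors due to smoothing. The kernel $K$ decreases rapidly,
integrates to one and has all higher moments zero. Put $f_i^\circ=J_bf_i$. Taylor's
formula gives
\begin{equation}\label{smv}
|f_i^\circ-f_i|\le Cb^r
\end{equation}
everywhere in cases (a) and (c), and for $\mu\in I_1$ in case (b). Moreover, for
$x>0$,
\begin{equation}\label{smm}
\|K_xf_i^\circ-f_i^\circ\|_\infty\le
\begin{cases}
Cx^{-s}&\text{in case (a)},\\
C\exp(-c_0x/4)&\text{in case (b)},\\
0&\text{in case (c)}.
\end{cases}
\end{equation}
Since $J_b$ is bounded and commutes with $K_x$, it is enough to check \eqref{smm}
for $f_i$. Case (a) is again Taylor's formula. In case (b), the Poisson formula for
a strip expresses $f_i(\cdot,v)$ as the convolution of the bounded function
$\mathrm{Re}\,f_i(\cdot+\im c_0/2,v)$ with the kernel whose Fourier transform is
$1/\cosh(c_0t/2)$. The function $\{1-\chi(t/x)\}/\cosh(c_0t/2)$ vanishes for
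$|t|\le2x/3$, and the $L^1$ bound above gives the claim for $x\ge1$. For $x<1$ it is
trivial.

Let $\Lambda_j(t,\gamma)$ be the logarithm of the characteristic function of $w_j$.
By S.1 there is $t_0>0$ such that, on $[-t_0,t_0]\times\Gamma_1$, these characteristic
functions are within $1/2$ of one and each derivative of $\Lambda_j$ is bounded
uniformly in $j$. As $\Lambda_j$ and $\partial_t\Lambda_j$ vanish at $t=0$ for all
$\gamma$, we have $|\partial_\gamma^\nu\Lambda_j|\le Ct^2$ and
$|\partial_t\partial_\gamma^\nu\Lambda_j|\le C|t|$. Now $a_0=\exp\Lambda$, where
$\Lambda(t,v)=\sum_j\Lambda_j\{\ell_{ij}t,\psi_m(v)\}$. By \eqref{lev}, if
$2x\ell\le t_0$ then
\begin{equation}\label{Lam}
\sup_{|t|\le2x}\{|\partial_v^\nu\Lambda|+x|\partial_t\partial_v^\nu\Lambda|\}\le Cx^2\ell .
\end{equation}
Together with \eqref{mult}, this gives a constant $C_*$, not depending on $c_1$,
such that for these $x$ and all $v$,
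\begin{equation}\label{W0}
\|W\|_{\cB_x\to\cB_x}\le C\exp(C_*x^2\ell).
\end{equation}
We choose $c_1\in(0,1]$ so that
\begin{equation}\label{c1}
2c_1^{1/2}\le t_0,\qquad C_*c_1\le\min(\epsilon_0\eta/8,\ c_0/16).
\end{equation}
In every case of \eqref{lam}, $\lambda\ell\le c_1^{1/2}$ and
$\lambda^2\ell\le c_1\log m$. Hence \eqref{Lam} and \eqref{W0} hold for all
$x\le\lambda$, and also $\lambda\le m$ and $\exp(C_*\lambda^2\ell)\le n^{\eta/8}$.

\head{Lemma 2}
The function $a_0(\cdot,v)$ has no zero in $[-2\lambda,2\lambda]$. As operators on
$\cB_\lambda$, $W$ and $A_\alpha$ are infinitely differentiable in $v$, and for all
multi-indices $\alpha$ and $\nu$,
\[
\sup_v\|\partial_v^\nu W\|\le Cn^{\eta/4},\qquad
\sup_v\|\partial_v^\nu A_\alpha\|\le Cn^{-|\alpha|/2+\eta/8}.
\]

\head{Proof}
The first assertion follows from $a_0=\exp\Lambda$. By \eqref{Lam} and \eqref{mult},
differentiating $\exp(-\Lambda)$ in $v$ multiplies the bound \eqref{W0} by a
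polynomial in $\lambda^2\ell\le\log m$. This proves the bound for $W$.

For $A_\alpha$, \eqref{prob} and Lemma 1 give
\begin{equation}\label{A0}
\|A_\alpha\|\le Cn^{-|\alpha|/2}.
\end{equation}
We also need a crude bound for the derivatives. Expand $(S-E_\gamma S)^\alpha$ into
at most $m^{C(\alpha)}$ monomials $\prod_jw_j^{k_j}$ of degree at most
$(d+1)|\alpha|$. The coefficients are smooth in $\gamma$ with bounded derivatives.
By independence,
\[
E_\gamma\Big\{\exp(\im tZ_i)\prod_jw_j^{k_j}\Big\}
=a_0\prod_{j:\,k_j>0}(-\im)^{k_j}
\big\{\exp(-\Lambda_j)\,\partial_t^{k_j}\exp\Lambda_j\big\}(\ell_{ij}t,\gamma).
\]
The product has at most $(d+1)|\alpha|$ factors. Each is a polynomial in
derivatives of $\Lambda_j$, and so has bounded derivatives. Also $|a_0|\le1$. Using
\eqref{Lam}, \eqref{mult} and $\lambda\le m$, and absorbing powers of $\log m$ into
one more factor $m$, we find
\begin{equation}\label{crude}
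\|\partial_v^\nu A_\alpha\|\le C(\alpha,\nu)\,m^{C(\alpha)+2}.
\end{equation}
The exponent does not depend on $\nu$.

The Landau--Kolmogorov inequality states that, for a function $A$ on $\R^d$ with
$k$ bounded derivatives and $|\nu|<k$,
\[
\|\partial^\nu A\|_\infty\le C\|A\|_\infty^{1-|\nu|/k}
\max_{|\nu'|=k}\|\partial^{\nu'}A\|_\infty^{|\nu|/k}.
\]
It extends to Banach space valued functions by applying linear functionals. Insert
\eqref{A0} and \eqref{crude}, use $m\le n^{1/\epsilon_0}$, and take $k$ large.
\hfill$\Box$

\medskip
For a smooth map $v\mapsto f(\cdot,v)$ from $\R^d$ into $\cB_\lambda$, let
$\|f\|_{(k)}=\max_{|\nu|\le k}b^{|\nu|}\|\partial_v^\nu f\|_\infty$. The function
$\bar f_i$ is such a map, and $\|\bar f_i\|_{(k)}\le C$ for each $k$ because $f_i$ is
bounded. Leibniz's rule, Lemma 2 and the identity $n^{-1/2}/b=n^{-\eta}$ give
\begin{equation}\label{WU}
\|Wf\|_{(k)}\le Cn^{\eta/4}\|f\|_{(k)},\qquad
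\|Uf\|_{(k)}\le Cn^{-7\eta/8}\|f\|_{(k+N)} .
\end{equation}
Each factor $WU$ or $UW$ thus gains at least $n^{-\eta/2}$. Since $N\eta/2\ge r$,
\begin{gather}
\|(Q-W)f\|_{(k)}\le Cn^{-\eta/4}\|f\|_{(k+N^2)},\qquad \|g_i\|_{(k)}\le Cn^{\eta/4},
\label{QW}\\
\|(WU)^N\bar f_i\|_\infty+\|(UW)^N\bar f_i\|_\infty\le Cn^{-r}.\label{tail}
\end{gather}
Finally, $W=A_0^{-1}$ and telescoping give
\begin{equation}\label{tel}
(A_0+U)Q=\mathrm{Id}-(-UW)^N,\qquad Q(A_0+U)=\mathrm{Id}-(-WU)^N.
\end{equation}

\head{Proof of Theorem 1}
(i) In cases (a) and (b), $f_i^\circ$ is uniformly Lipschitz in $\mu$; in case (b)
this is Cauchy's estimate. For $x\le\lambda$ write
\[
WK_xf_i^\circ-f_i^\circ=W(K_xf_i^\circ-A_0K_xf_i^\circ)+(K_xf_i^\circ-f_i^\circ).
\]
By \eqref{prob}, \eqref{W0} and $E|Z_i|\le C\ell^{1/2}$,
\begin{equation}\label{low}
\|WK_xf_i^\circ-f_i^\circ\|_\infty\le C\exp(C_*x^2\ell)\,\ell^{1/2}+C/x .
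\end{equation}
In case (a) take $x=\lambda$. As $\exp(C_*\lambda^2\ell)=\ell^{-C_*c_1}\le\ell^{-1/4}$,
we obtain $\|W\bar f_i-f_i^\circ\|_\infty\le C\ell^{1/4}$.

In case (b), $\lambda\ge\ell^{-1/2}$ when $\ell_0$ is small and $m_0$ is large. Let
$\lambda_j=2^{-j}\lambda$, and choose $j_0$ with
$\ell^{-1/2}\le\lambda_{j_0}<2\ell^{-1/2}$. Then
\[
W\bar f_i-f_i^\circ=(WK_{\lambda_{j_0}}f_i^\circ-f_i^\circ)
+\sum_{0\le j<j_0}W(K_{\lambda_j}-K_{\lambda_{j+1}})f_i^\circ .
\]
The first term is $O(\ell^{1/2})$ by \eqref{low}. In the $j$th summand $W$ acts on
$\cB_{\lambda_j}$, and $\lambda_j\ell\le c_1$. By \eqref{smm}, \eqref{W0} and
\eqref{c1}, the summand is at most
\[
C\exp(C_*c_1\lambda_j-c_0\lambda_j/8)\le C\exp(-c_0\lambda_j/16)\le C/\lambda_j .
\]
The sum is therefore $O(\ell^{1/2})$ as well. In case (c), $W\bar f_i=f_i^\circ$.
Combining these bounds with \eqref{QW},
\begin{equation}\label{close}
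\|g_i-f_i^\circ\|_\infty\le C(\ell^{1/4}+n^{-\eta/4}),
\end{equation}
where the term in $\ell$ is absent in case (c).

For suitable $\ell_0$ and $m_0$, \eqref{smv} and \eqref{close} give
$|g_i-f_i|\le c_0/2\le f_i/2$. This holds everywhere in cases (a) and (c), and for
$\mu\in I_1$ in case (b). In case (b), Bernstein's inequality and \eqref{lev} give
\[
P_\delta(\hat\mu_i\notin I_1)\le P_\delta(|Z_i|>B_1-B)\le2\exp(-c/\ell).
\]

(ii) Consider case (a), where $1/n\le2\ell$. The derivatives of $\bar f_i$ in
$(\mu,v)$ up to order two are now bounded, and
$\|\partial_v^\alpha\bar f_i\|_\infty\le Cb^{2-|\alpha|}$ for $|\alpha|\ge2$. Put
$\cR=\bar f_i-(A_0+U)\bar f_i$. We bound its terms by \eqref{prob}.
\begin{itemize}
\item Since $EZ_i=0$, we have $\|\bar f_i-A_0\bar f_i\|_\infty\le C\ell$.
\item For $|\alpha|=1$ the factor $(S-E_\gamma S)^\alpha$ is centered. We may therefore
subtract $\partial_v^\alpha\bar f_i(\mu,v)$ inside the expectation, which gives the
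bound $C(\ell/n)^{1/2}$.
\item For $|\alpha|\ge2$ the bound is $Cn^{-|\alpha|/2}b^{2-|\alpha|}\le C/n$.
\end{itemize}
Thus $\|\cR\|_\infty\le C\ell$. For $|\nu|\ge2$, Lemma 2 and Leibniz's rule give
$b^{|\nu|}\|\partial_v^\nu\cR\|_\infty\le Cn^{\eta/8}b^2$. Interpolating for $|\nu|=1$,
we obtain $\|\cR\|_{(k)}\le C(\ell+n^{\eta/8}b^2)$.

By \eqref{tel}, $g_i-\bar f_i=W\cR+(Q-W)\cR-(-WU)^N\bar f_i$. Hence \eqref{W0},
\eqref{QW} and \eqref{tail} give
\[
\|g_i-\bar f_i\|_\infty\le C(\ell^{3/4}+b^2+n^{-r}).
\]
Also $\|\bar f_i-f_i\|_\infty\le C(\lambda^{-2}+b^2)$, and $b^2\le n^{-3/4}$. With
part (i), this proves the first bound. The second follows because $f_i$ is
Lipschitz, $f_i(\mu_i,E_\gamma S)=M_i(\delta)$, and
$E(Z_i^2+|S-E_\gamma S|^2)\le C\ell$.

In case (c) none of the functions depends on $\mu$, so $A_0$ and $W$ act as the
identity and the first two items above vanish. The same argument then applies with
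$1/n$ in place of $\ell$. \hfill$\Box$

\head{Proof of Theorem 2}
Fix $\delta\in\Delta$ and let $v=E_\gamma S$. By \eqref{psi}, $\psi_m(v)=\gamma$ and
$f_i(\mu_i,v)=M_i(\delta)$. Expand $g_i(\mu_i+Z_i,S)$ in its second argument around
$v$, to order $N-1$, and take expectations. By \eqref{prob} the Taylor polynomial
has expectation $(A_0+U)g_i(\mu_i,v)$. By Lemma 1 and \eqref{QW}, the expected
remainder is at most
\[
CE|S-v|^N\,b^{-N}\|g_i\|_{(N)}\le Cn^{-N\eta+\eta/4}\le Cn^{-r}.
\]
By \eqref{tel} and \eqref{tail}, $(A_0+U)g_i$ differs from $\bar f_i$ by at most
$Cn^{-r}$. Therefore
\begin{equation}\label{key}
|E_\delta\,g_i(\hat\mu_i,S)-\bar f_i(\mu_i,v)|\le Cn^{-r}.
\end{equation}
Next, \eqref{smv} gives
\[
|\bar f_i(\mu_i,v)-M_i(\delta)|\le Cb^r+\|K_\lambda f_i^\circ-f_i^\circ\|_\infty,
\]
and the last term is bounded in \eqref{smm}. In cases (a) and (c),
$\hat M_i=g_i(\hat\mu_i,S)$ by Theorem 1, and \eqref{main} follows.

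In case (b), $g_i$ is bounded by \eqref{close}, and $f_i$ is bounded. Theorem 1 then
gives $E_\delta|\hat M_i-g_i(\hat\mu_i,S)|\le C\exp(-c/\ell)$. For every $L>0$,
\[
(\ell^{-1}\log m)^{1/2}\ge\min\{L\log m,\ 1/(L\ell)\}.
\]
Taking $L$ large shows that $\exp(-c_0\lambda/4)\le m^{-r}+\exp(-c/\ell)$, which
gives \eqref{main} in this case also. \hfill$\Box$

\head{Proof of Theorem 3}
Fix $\gamma$ as in the statement, and consider the segment
$\beta(\mu)=\mu(X^TX)^{-1}x_i/\ell$, $\mu\in I$. On it $\mu_j=\mu\ell_{ij}/\ell$. By
\eqref{lev} the segment lies in $\Delta$, $\mu_i=\mu$, and the vector
$(\ell_{ij}/\ell)_j$ has squared length $1/\ell$. Write $E_\mu$ for expectation on
the segment, and put
\[
\mathcal{D}(\mu)=E_\mu\{T_i-h(\theta_i)\}^2-E_\mu\check M,\qquad
\varepsilon=\sup_{\mu\in I}|\mathcal{D}(\mu)|.
\]
We may suppose that $\varepsilon\le1$. Since $\check M\ge0$ and $h$ is bounded,
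$E_\mu|\check M|\le C$ on $I$.

Let $Y$ be any function of $(y,u)$ with $E_\mu|Y|\le C$ on $I$. Given $u$, the vector
$y$ is normal with mean $u+X\beta(\mu)$ and identity covariance. Its density is
entire in $\mu$, and its modulus at $\mu=x+\im x'$ equals the density at $x$
multiplied by $\exp\{x'^2/(2\ell)\}$. On compact sets of $\mu$ with $|x|\le B$, it is
dominated by a constant times the sum of the densities at $\pm B$. Hence $E_\mu Y$
extends analytically to $|\mathrm{Re}\,\mu|<B$, and
\begin{equation}\label{grow}
|E_\mu Y|\le C\exp\{(\mathrm{Im}\,\mu)^2/(2\ell)\}.
\end{equation}
This applies in particular to $z(\mu)=E_\mu(T_i^2-\check M)$.

(i) Below, $\ell$ enters only through \eqref{grow}, which remains true when $\ell$ is
decreased. We may therefore assume that $\ell$ is smaller than any given constant.
Put $\zeta_j=3^j\pi/2$ and $\Theta(\mu)=\sum_{j\ge0}3^{-js}\cos(\zeta_j\mu)$. With
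$s'=s-\lfloor s\rfloor\in(0,1)$, an increment of length $x$ of the derivative of
order $\lfloor s\rfloor$ is at most $C\sum_j3^{-js'}\min(1,3^jx)\le Cx^{s'}$. So
$h\in C^s(\R)$.

Since $3^j$ is odd, $h(\mu\pm1)=\pm\Theta(\mu)$. With $\tau(\mu)=E_\mu(u_iT_i)$,
\[
\mathcal{D}=z-2\Theta\tau+\Theta^2 .
\]
The function $\tau$ satisfies \eqref{grow}. Also $E_\mu(u_i\mid y)=\tanh w_i$ and
$\sup|h|=\Theta(0)$, so $|\tau|\le\Theta(0)E|\tanh w_i|$ on $I$. As $E|\tanh w_i|<1$,
there is $x_0\in(0,B)$ with
\begin{equation}\label{gap}
\Theta-\tau\ge c>0\quad\text{on }[-x_0,x_0].
\end{equation}

Define
\[
\cI(f)=(2\pi\ell)^{-1/2}\int_{-x_0}^{x_0}f(\mu)\exp\{-\mu^2/(2\ell)\}\,d\mu,
\qquad\zeta_*=\{4s\ell^{-1}\log(1/\ell)\}^{1/2}.
\]
We claim that
\begin{equation}\label{osc}
|\cI\{f\exp(\im\zeta\,\cdot)\}|\le C\ell^s\qquad
\text{for }f\in\{1,\tau,z\}\text{ and }|\zeta|\ge\zeta_* .
\end{equation}
By conjugation it is enough to treat $\zeta>0$. By \eqref{grow}, the integrand at
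$x+\im x'$, with its normalizing factor, has modulus at most
$C\ell^{-1/2}\exp\{x'^2/\ell-\zeta x'-x^2/(2\ell)\}$. Move the path to the other three
sides of the rectangle of height $\zeta\ell/2$ over $[-x_0,x_0]$. The top contributes
at most $C\exp(-\zeta^2\ell/4)\le C\ell^s$. On the vertical sides
$x'^2/\ell-\zeta x'\le-\zeta x'/2$, so they contribute at most
$C\ell^{-1/2}\zeta^{-1}\exp\{-x_0^2/(2\ell)\}\le C\ell^s$. This proves \eqref{osc}.

Let $k$ be the least integer with $\zeta_{k-1}\ge\zeta_*$, and put $a=3^{-ks}$. Then
$a\asymp\{\ell/\log(2/\ell)\}^{s/2}$. Split $\Theta=\Theta_0+\Theta_1$ into the terms
with $j<k$ and those with $j\ge k$. Then $|\Theta_1|\le2a$ and
\[
\mathcal{D}=(z-2\Theta_0\tau+\Theta_0^2)+2\Theta_1(\Theta_0-\tau)+\Theta_1^2 .
\]
Multiply by $\cos(\zeta_k\mu)$ and apply $\cI$ to each of the three parts.

The first part becomes a combination of terms of the form \eqref{osc}. The absolute
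sum of the coefficients is bounded, and every frequency has modulus at least
$\zeta_k-2\zeta_{k-1}=\zeta_{k-1}$. It contributes $O(\ell^s)$. In the second part,
$2\Theta_1\cos(\zeta_k\mu)$ equals $a$ plus an absolutely convergent cosine series
with frequencies at least $2\zeta_k$. By \eqref{osc} again, it contributes
$a\,\cI(\Theta_0-\tau)+O(\ell^s)$. The third part contributes $O(a^2)=O(\ell^s)$.

For small $\ell$, \eqref{gap} gives $\cI(\Theta_0-\tau)\ge c/2$. Since $\ell^s=o(a)$,
\[
\varepsilon\ \ge\ \cI\{\mathcal{D}\cos(\zeta_k\,\cdot)\}\ \ge\ ca/2-C\ell^s\ \ge\ ca/4 .
\]
This proves (i). For integer $s\ge1$ the same argument applies if only the terms
$j=0$ and $j=k$ of \eqref{wei} are kept. The function $h$ then depends on $\ell$ but
has bounded $C^s$ norm, so the rate is sharp over $C^s$ balls in that case too.

(ii) The functions $\tau_\pm(\mu)=E_\mu\{T_i\,1(u_i=\pm1)\}$ satisfy \eqref{grow}, and
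\[
\mathcal{D}(\mu)=z(\mu)+\sum_{\pm}\big\{\tfrac12h(\mu\pm1)^2-2h(\mu\pm1)\tau_\pm(\mu)\big\}.
\]
Consider the rectangle $|\mathrm{Re}\,\mu|\le(1+B)/2$, $0\le\mathrm{Im}\,\mu\le2\pi$.
In it $h(\mu\pm1)$ has a single pole, at $\mp1+\im\pi$, which is simple with residue
one. Therefore
\[
\Psi(\mu)=\{(\mu-\im\pi)^2-1\}^2\,\mathcal{D}(\mu)
\]
is analytic in a neighborhood of the rectangle, and $\Psi(1+\im\pi)=2$ whatever $T_i$
and $\check M$ are. On the lower side $|\Psi|\le C\varepsilon$. On the whole boundary
$|\Psi|\le C\exp(2\pi^2/\ell)$, by \eqref{grow}.

Let $\vartheta\in(0,1)$ be the harmonic measure of the lower side at $1+\im\pi$. It
depends only on $B$. Since $\log|\Psi|$ is subharmonic, the two-constants theorem
(Ransford, 1995, Section 4.3) gives
\[
2\le(C\varepsilon)^{\vartheta}\{C\exp(2\pi^2/\ell)\}^{1-\vartheta}.
\]
Hence $\varepsilon\ge c\exp(-C/\ell)$. \hfill$\Box$

\head{Proof of Theorem 4}
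(i) In \eqref{rep}, $\mu$ occurs only as a translation of the argument of $h$. The
$C^s(\R)$ norm is translation invariant, does not increase under averaging, and
satisfies $\|f^2\|\le C\|f\|^2$. The same is true of the supremum norm of analytic
functions on a strip. This proves the first two statements. For $h(x)=x$, $\mu$
cancels.

(ii) Realize the errors for all $\gamma$ at once, as
$w_j(\gamma)=u(\xi_j,\gamma)+e_j$. Call a random function on a fixed rectangle
{\it regular} if each of its $C^k$ norms has all moments bounded, uniformly in $i$,
$m$ and $X$. By Sobolev's inequality, it is enough that each derivative have bounded
moments at each point, uniformly over the rectangle.

Thus $w_j(\cdot)$ is regular. We may differentiate $Ew_j(\gamma)=0$, so for each $\nu$
the variables $\partial_\gamma^\nu w_j(\gamma)$, $j=1,\dots,m$, are independent and
centered. By \eqref{bur},
\begin{equation}\label{lin}
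\|z^T\partial_\gamma^\nu w(\gamma)\|_a\le C|z|\qquad(z\in\R^m).
\end{equation}
In particular $\|\partial_\gamma^\nu\hat w_j\|_a\le CP_{jj}^{1/2}$, and so
$\|\partial_\gamma^\nu S_k\|_a\le Cn^{-1}\sum_jP_{jj}=C$. Hence $S$ and
$\hat\gamma=\psi_m(S)$ are regular.

Next, $\tilde Z_i=z(\hat\gamma)^Tw(\gamma)$, where
\[
z(\gamma')=\Omega X(X^T\Omega X)^{-1}x_i,\qquad\Omega=\mathrm{diag}\{\omega_j(\gamma')\}.
\]
This vector does not depend on the basis of the column space of $X$, so we may take
$X^TX$ to be the identity. Then $|x_i|\le1$, and $\Omega$, $(X^T\Omega X)^{-1}$ and all
their derivatives have bounded operator norms. Every derivative of $z$ therefore has
bounded length. By \eqref{lin}, $z(\gamma')^Tw(\gamma)$ is regular on $\Gamma_1^2$, and
by the chain rule $\tilde Z_i$ is regular.

By \eqref{dec}, $M_i(\mu,\gamma)$ is the expectation of
\[
V_i(w_i,\mu,\gamma)+
\{H_i(w_i-\tilde Z_i,\,\mu+\tilde Z_i,\,\hat\gamma)-H_i(w_i,\mu,\gamma)\}^2 .
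\]
By the growth assumption and the chain rule, the $C^r(I_1\times\Gamma_1)$ norm of this
random function is bounded by a fixed polynomial in the $C^{\lceil r\rceil}$ norms of
$w_i$, $\tilde Z_i$ and $\hat\gamma$. That polynomial has bounded expectation, and
differentiation under the expectation gives the result. \hfill$\Box$

\vspace{.2in}
\begin{center}{\sc References}\end{center}

\begin{description}
\item{\sc Burkholder, D.L.} (1973). Distribution function inequalities for
martingales, {\em Ann. Probab.} {\bf 1}, 19--42.

\item{\sc Cattaneo, M.D., Jansson, M., \& Newey, W.K.} (2018). Inference in linear
regression models with many covariates and heteroscedasticity,
{\em J. Am. Statist. Assoc.} {\bf 113}, 1350--61.

\item{\sc Hall, P. \& Maiti, T.} (2006a). On parametric bootstrap methods for small
area prediction, {\em J. R. Statist. Soc.} B {\bf 68}, 221--38.

\item{\sc Hall, P. \& Maiti, T.} (2006b). Nonparametric estimation of mean-squared
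prediction error in nested-error regression models, {\em Ann. Statist.} {\bf 34},
1733--50.

\item{\sc Hall, P. \& Martin, M.A.} (1988). On bootstrap resampling and iteration,
{\em Biometrika} {\bf 75}, 661--71.

\item{\sc Hirose, M.Y. \& Lahiri, P.} (2018). Estimating variance of random effects
to solve multiple problems simultaneously, {\em Ann. Statist.} {\bf 46}, 1721--41.

\item{\sc Jiang, J., Lahiri, P., \& Nguyen, T.} (2018). A unified Monte-Carlo
jackknife for small area estimation after model selection,
{\em Ann. Math. Sci. Appl.} {\bf 3}, 405--38.

\item{\sc Jiang, J., Lahiri, P., \& Wan, S.-M.} (2002). A unified jackknife theory
for empirical best prediction with M-estimation, {\em Ann. Statist.} {\bf 30},
1782--810.

\item{\sc Jiang, J. \& Torabi, M.} (2020). Sumca: simple, unified,
Monte-Carlo-assisted approach to second-order unbiased mean-squared prediction
error estimation, {\em J. R. Statist. Soc.} B {\bf 82}, 467--85.

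\item{\sc Kolmogorov, A.N.} (1950). Unbiased estimates,
{\em Izv. Akad. Nauk SSSR Ser. Mat.} {\bf 14}, 303--26.

\item{\sc Koltchinskii, V.} (2022). Estimation of smooth functionals in
high-dimensional models: bootstrap chains and Gaussian approximation,
{\em Ann. Statist.} {\bf 50}, 2386--415.

\item{\sc Koltchinskii, V. \& Zhilova, M.} (2021). Efficient estimation of smooth
functionals in Gaussian shift models,
{\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 57}, 351--86.

\item{\sc Lahiri, S.N. \& Maiti, T.} (2006). Nonnegative mean squared prediction
error estimation in small area estimation, arXiv:math/0604075.

\item{\sc Lahiri, S.N., Maiti, T., Katzoff, M., \& Parsons, V.} (2007).
Resampling-based empirical prediction: an application to small area estimation,
{\em Biometrika} {\bf 94}, 469--85.

\item{\sc Lepski, O., Nemirovski, A., \& Spokoiny, V.} (1999). On estimation of the
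$L_r$ norm of a regression function, {\em Probab. Theory Relat. Fields} {\bf 113},
221--53.

\item{\sc Prasad, N.G.N. \& Rao, J.N.K.} (1990). The estimation of the mean squared
error of small-area estimators, {\em J. Am. Statist. Assoc.} {\bf 85}, 163--71.

\item{\sc Ransford, T.} (1995). {\em Potential Theory in the Complex Plane},
Cambridge University Press.

\item{\sc Rao, J.N.K. \& Rao, J.S.} (2026). Inferential issues in model-based small
area estimation: some history and selective recent advances, arXiv:2611.04281.

\item{\sc Stefanski, L.A. \& Carroll, R.J.} (1990). Deconvoluting kernel density
estimators, {\em Statistics} {\bf 21}, 169--84.

\item{\sc Zhou, F. \& Li, P.} (2019). A Fourier analytical approach to estimation of
smooth functions in Gaussian shift model, arXiv:1911.02010.
\end{description}

\end{document}
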